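# Noise Can Erase a Computational Sample Complexity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Decatur, Goldreich and Ron constructed concept classes for which polynomial-time learners need many more examples than unbounded learners do. In their theorems, classification noise either preserves this gap or widens it. We ask whether noise can also *narrow* the gap.

Under the uniform distribution, and assuming indistinguishability obfuscation and injective pseudorandom generators, it can erase it. For every polynomial $G$ there is a class whose gap is $\Theta(G)$ without noise and $\Theta(1)$ at noise rate $\frac12-\frac1G$. More generally, at noise rate $\frac12-\gamma$ the gap can decay linearly in $\gamma$ but no faster, and every reasonably smooth function obeying this restriction occurs.

We also prove two unconditional results in the opposite direction. In distribution-free learning, noise never narrows the gap by more than a constant factor. Relative to a random oracle, learners with few rounds of oracle calls obey the usual $1/\gamma^2$ law.

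KEYWORDS: Computational Sample Complexity, Classification Noise, Obfuscation, Wire-Tap Channel, Random Oracles.

## 1 Introduction

PERSPECTIVE AND MOTIVATION. Suppose that each label is flipped with probability $\frac12-\gamma$. A noisy label then carries $\Theta(\gamma^2)$ bits of information. Accordingly, the number of examples needed by an unbounded learner grows as $1/\gamma^2$ [Lai88, Sim93, Tal94, AD96]. Does the same exchange rate between noisy and clean examples apply to an efficient learner?

The question makes sense because of the work of Decatur, Goldreich and Ron [DGR97]. They defined the *computational sample complexity* of a class and showed that it can exceed the information-theoretic one by any polynomial factor. We call this factor the *gap*. They also showed that noise can create a gap where there was none. Their gaps depend on the accuracy parameter in an almost arbitrary way, but the dependence on noise is rigid. The gap is the same for all $\gamma\le\frac14$, and it is never smaller than the noise-free gap.

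Later work found gaps for simpler classes and under other assumptions [Ser00, SST12, DLS13, BKST25], and gave evidence of gaps for halfspaces with classification noise [DDK+23]. We know of no earlier class whose gap is narrowed by noise, and of no general bound on how much narrowing is possible. We provide both.

SUMMARY OF OUR RESULTS. Let $\mathcal C=\bigcup_n C_n$, where $C_n$ consists of functions $\{0,1\}^n\to\{\pm1\}$. As in [DGR97], $\mathrm{ITSC}(n,\epsilon,\gamma)$ is the number of examples needed to learn $\mathcal C$ to error $\epsilon$ under the uniform distribution at noise rate $\frac12-\gamma$. The number needed in polynomial time is $\mathrm{CSC}(n,\epsilon,\gamma)$. The noise-free case is $\gamma=\frac12$.

The learner is told $\gamma$, may output any circuit, and must succeed with probability $\frac9{10}-o(1)$. Throughout, $\gamma\ge1/\mathrm{poly}(n)$ for an arbitrary polynomial. Cryptographic assumptions and computational lower bounds refer to polynomial-size circuits.

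**Definition 1.1** (admissible noise profiles): *A rational-valued function $g(n,\gamma)$, for $0<\gamma\le\frac12$, is* admissible *if*

1. *it is polynomial-time computable and $1\le g(n,\gamma)\le\mathrm{poly}(n)$;*
2. (at most linear decay): *$g(n,\gamma)/\gamma$ is non-increasing in $\gamma$;*
3. (smoothness): *for some constant $a\ge1$, we have $g(n,\gamma')\le a\cdot g(n,\gamma)$ whenever $\gamma/2\le\gamma'\le\gamma$;*
4. (cutoff): *for some polynomial $p$, the function $g(n,\cdot)$ is constant on $(0,1/p(n)]$.*

An admissible function may increase, decrease or oscillate as the noise grows. Our main result realizes each of them as a gap.

**Theorem 1.1** (all profiles occur): *Suppose that indistinguishability obfuscators and injective pseudorandom generators exist. Let $g$ be admissible, and let $k=n^d$ for any integer $d$ that is large enough in terms of $g$. Then there is a class of polynomial-size circuits such that, for every constant $0<\epsilon\le\frac1{10}$ and every $\gamma$,*
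$$\mathrm{ITSC}(n,\epsilon,\gamma)=\Theta\Big(\frac{k}{\gamma^2}\Big)\qquad\text{and}\qquad \mathrm{CSC}(n,\epsilon,\gamma)=\Theta\Big(g(n,\gamma)\cdot\frac{k}{\gamma^2}\Big).$$

Taking $g(n,\gamma)=\max\{1,2\gamma G(n)\}$ answers our question. See Figure 1.

**Corollary 1.2** (noise erases a gap): *Under the same assumptions, for every polynomial $G$ there is a class whose noise-free gap is $\Theta(G(n))$ and whose gap is $\Theta(1)$ for all $\gamma\le1/G(n)$. In between, its computational sample complexity grows as $1/\gamma$ rather than $1/\gamma^2$.*

| | ITSC, no noise | CSC, no noise | ITSC, $\gamma=1/G$ | CSC, $\gamma=1/G$ |
|---|---|---|---|---|
| [DGR97, Thm. 1.3, $g_2\equiv1$] | $k$ | $Gk$ | $G^2k$ | $G^3k$ |
| Corollary 1.2 | $k$ | $Gk$ | $G^2k$ | $G^2k$ |

Figure 1: Two classes with the same noise-free complexities, up to constant factors.

The rate $1/\gamma$ cannot be improved.

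**Theorem 1.3** (the linear law): *For every class, every $\epsilon$ and all $\gamma'<\gamma$,*
$$\mathrm{CSC}(n,\epsilon,\gamma)\le\frac{2\gamma'}{\gamma}\cdot\mathrm{CSC}(n,\epsilon,\gamma')+\log_2 n .$$

Thus any $g\ge1$ that satisfies the conclusion of Theorem 1.1 has $g(n,\gamma)/\gamma=O(g(n,\gamma')/\gamma')$. Up to constant factors, Item 2 therefore characterizes the possible gaps among functions that meet the regularity conditions in Items 1, 3 and 4. Note that Theorem 1.1 treats only constant $\epsilon$, and that the degree of $k$ depends on $g$.

ONE-WAY FUNCTIONS VS. OBFUSCATION. The constructions of [DGR97] need only pseudorandom functions. Our next result explains why their dependence on $\gamma$ is rigid.

Let $H$ be a random Boolean oracle. An *oracle class* consists of concepts $f_s^H$ that can be evaluated with $\mathrm{poly}(n)$ calls to $H$. A *predictor* receives a sample and a uniform test point, makes $\mathrm{poly}(n)$ calls to $H$, and outputs a label. Its computation is otherwise unrestricted. It has *error $\epsilon$* if, for every $s$, its label is wrong with probability at most $\epsilon$. The probability is over $H$, the sample, the test point and the predictor's coins.

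**Theorem 1.4** (the square law for random oracles): *Let $\gamma\le\frac14$. Suppose that an oracle class has a predictor with error $\epsilon$ that uses $m\le\mathrm{poly}(n)$ examples at noise rate $\frac12-\gamma$ and makes its calls in $r\ge1$ rounds. Then, for every $\gamma'\le\frac12$, the class has a predictor with error $\epsilon+o(1)$ that uses*
$$O\Big(r\log n\cdot\frac{m\gamma^2}{\gamma'^2}+\log n\Big)$$
*examples at noise rate $\frac12-\gamma'$.*

Here $\gamma'$ may be larger or smaller than $\gamma$. A lower bound that uses a pseudorandom function as a black box applies to all predictors. So, for black-box constructions with $r=n^{o(1)}$, the exponent 2 in $1/\gamma^2$ is forced from both sides. The noisy learners of [DGR97], together with their hypotheses, have $r=1$. We do not know whether the factor $r$ can be removed, so the theorem does not exclude highly adaptive constructions from one-way functions.

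UNIFORM VS. DISTRIBUTION-FREE LEARNING. Let $\mathcal{CSC}$ denote computational sample complexity when the learner must succeed under every distribution. For this measure, the lower bound $1/\gamma^2$ of [Sim93] has a computational analogue that holds for every class.

**Theorem 1.5** (distribution-free): *For every class, every $\epsilon$ and every $\gamma$,*
$$\mathcal{CSC}(n,\epsilon,\gamma)\ \ge\ \frac{\mathcal{CSC}(n,90\epsilon,\frac12)}{128\,\gamma^2}.$$

For small constant $\epsilon$, the distribution-free information-theoretic complexity is $O(\mathrm{VCdim}/\gamma^2)$ with noise [Tal94] and $\Omega(\mathrm{VCdim})$ without it [BEHW89]. Hence the noisy gap at accuracy $\epsilon$ is at least a constant times the noise-free gap at accuracy $90\epsilon$. Corollary 1.2 therefore has no distribution-free version, under any assumption.

TECHNIQUES. We keep the architecture of [DGR97]: a pseudorandom slice, a sparse slice through which its seed is obtained, and an equalizer. Their seed is protected by a code with information-theoretic secrecy. Ours is released by an obfuscated program when it is shown a guess that correlates with a hidden string. Correlation is linear in $\gamma$, whereas information is quadratic.

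The closest earlier work is on computational wire-tap coding. Ishai, Korb, Lou and Sahai [IKLS22] used an ideally obfuscated statistical test to pass the Csiszár–Körner bound [CK78]. Ishai, Jain, Lou, Sahai and Zhandry [IJL+23] did so under our assumptions for fixed pairs of binary-input channels. We need a single program that serves a whole range of channels whose parameters vanish with $n$.

Our security proof follows the strategy of [IJL+23], in which an equivalent program list-decodes a hidden value and checks its image under a generator. We add tables of decoys, as in [JS06], and apply list recovery to a direct product, as in [HLR21].

Theorem 1.4 uses the heavy-query method of [IR89, BM09]. The difficulty is that examples at one noise rate cannot be simulated economically from examples at another. We therefore simulate them by a *signed* measure. The variance comparison involved is related to the $\chi^2$ description of "less noisy" channels [MP18]. Rare oracle calls are detected by reverse hypercontractivity [MOS13]. Theorem 1.5 uses the leave-one-out method of [HLW94].

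ORGANIZATION. Section 2 contains the cryptographic tools, and Section 3 proves Theorem 1.1. Sections 4 and 5 prove Theorem 1.4. The short proofs of Theorems 1.3 and 1.5 are in Section 6, which is independent of the others.

## 2 Cryptographic Tools

### 2.1 Obfuscators, Generators and List Recovery

An *indistinguishability obfuscator* [BGI+12] is a probabilistic polynomial-time algorithm $\mathcal O$ that maps a circuit and the security parameter $1^n$ to an equivalent circuit. If $P$ and $P'$ are equivalent and have the same polynomial size, then $\mathcal O(P)$ and $\mathcal O(P')$ are computationally indistinguishable. See [JLS21] for a construction.

An *injective pseudorandom generator* is a length-doubling pseudorandom generator $\Gamma$ that is one-to-one. Its existence implies that of pseudorandom functions [GGM86].

We also use the following theorem of Guruswami and Sudan [GS99]. Given $N$ distinct points of $\mathbb F^2$ and an integer $T>\sqrt{nN}$, one can list all polynomials of degree less than $n$ whose graphs contain at least $T$ of the points. This takes deterministic time $\mathrm{poly}(N,n,|\mathbb F|)$.

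### 2.2 A Program That Is Hard to Unlock

Let $\ell\le\mathrm{poly}(n)$. Fix a polynomial-time relation "$y$ *fits* $x$" between guesses $y\in\{-1,0,1\}^\ell$ and strings $x\in\{\pm1\}^\ell$. A distribution on strings is *evasive* if every fixed guess fits a random string with probability at most $2^{-n}$.

Let $L$ be the power of two in $(n\ell,2n\ell]$. For strings $x_1,\dots,x_L$ and $s\in\{0,1\}^n$, define
$$P_{x,s}(y_1,\dots,y_L)=\begin{cases}s&\text{if $y_j$ fits $x_j$ for every $j$,}\\ \bot&\text{otherwise.}\end{cases}$$
Let $P_\bot$ always output $\bot$. These circuits, and those in the next proof, are padded to a common size $\mathrm{poly}(n,\ell)$.

**Lemma 2.1** *Let $x_1,\dots,x_L$ be drawn independently from evasive distributions $D_1,\dots,D_L$. Then, for every $s$, the circuits $\mathcal O(P_{x,s})$ and $\mathcal O(P_\bot)$ are computationally indistinguishable.*

**Proof:** Identify $\{1,\dots,L\}$ with a field $\mathbb F$. For all $j,v\in\mathbb F$, draw $X_j(v)$ independently from $D_j$. Choose a uniform polynomial $\alpha$ of degree less than $n$ and set $x_j=X_j(\alpha(j))$. This gives $x$ the required distribution.

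Let $S_j(y)=\{v: y\text{ fits }X_j(v)\}$. The probability that some $S_j(y)$ has more than $\ell$ elements is at most $L\cdot3^\ell\cdot(L2^{-n})^\ell$, which is negligible. Fix tables $X_j$ for which this does not happen. The polynomial $\alpha$ remains uniform.

For a string $z$, define a circuit $Q_z$ as follows. On input $(y_1,\dots,y_L)$, it lists all polynomials $\alpha'$ of degree less than $n$ with $\alpha'(j)\in S_j(y_j)$ for every $j$. It outputs $s$ if one of them satisfies $\Gamma(\alpha')=z$, and outputs $\bot$ otherwise. There are at most $L\ell$ points $(j,v)$ with $v\in S_j(y_j)$, and $L>\sqrt{nL\ell}$. Hence $Q_z$ has polynomial size by [GS99].

Since $\Gamma$ is injective, $Q_{\Gamma(\alpha)}$ outputs $s$ exactly when $\alpha$ is listed, that is, when every $y_j$ fits $x_j$. Its obfuscation is therefore indistinguishable from $\mathcal O(P_{x,s})$.

The circuit $Q_{\Gamma(\alpha)}$ depends on $\alpha$ only through $\Gamma(\alpha)$, so we may replace $\Gamma(\alpha)$ by a uniform $z$. Except with negligible probability, $z$ is outside the image of $\Gamma$. Then $Q_z$ is equivalent to $P_\bot$, and a second use of the obfuscator's security completes the proof. ■

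## 3 Proof of Theorem 1.1

### 3.1 Motivation: Two Noise Rates

Place the entries of a random $x\in\{\pm1\}^\ell$ in small regions of the domain, each of measure $1/M$. Let a program release the seed when it is given $y\in\{\pm1\}^\ell$ with $\langle y,x\rangle\ge\gamma\ell$, where $\ell\gg1/\gamma^2$.

At noise rate $\frac12-\gamma$, a sample of size $O(M)$ supplies a label for most entries. These labels have correlation $2\gamma$ with $x$, so they pass the test.

A noise-free sample of size $\gamma M/10$ contains far more information about $x$, namely about $\gamma\ell/10$ bits rather than $O(\gamma^2\ell)$. However, its owner must guess the unseen entries, and reaches a correlation of only about $\gamma/10$. The noise therefore costs a factor of $\Theta(1/\gamma)$.

To obtain a general profile, we offer one such test for each dyadic value of $\gamma$.

### 3.2 General Construction

We omit the argument $n$ and assume that $n$ is large. Put $m(\gamma)=g(\gamma)k/\gamma^2$. Let $\gamma_i=2^{-i}$ for $i=1,\dots,t$, where $t=O(\log n)$ is such that $\gamma_t\le\min\{1/n,1/p(n)\}$. Define
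$$p_i=m(\gamma_i)/m(\gamma_t).$$
These numbers do not depend on $k$. Admissibility implies that $\gamma\, m(\gamma)$ is non-increasing and that $1/\mathrm{poly}(n)\le p_i\le1$.

Let $\ell$ be the least power of two with $\gamma_t^2p_i\ell\ge100n$ for all $i$, and let $w_i=\lceil p_i\ell/4\rceil$. Thus $\gamma_i^2w_i\ge25n$. We say that $y$ **fits** $x$ if, for some $i$,
$$y\text{ has exactly }w_i\text{ nonzero entries}\qquad\text{and}\qquad\langle y,x\rangle\ge\gamma_iw_i .$$

Take $L$ and $P_{x,s}$ as in Section 2.2. Pad the description of $\mathcal O(P_{x,s})$ to a fixed length $B$ that is a power of two. None of $\ell,L,B$ depends on $k$, and we require
$$k\ge n\cdot(L\ell+B).$$
Let $M$ and $k'$ be the powers of two in $[m(\gamma_t),2m(\gamma_t))$ and $[k,2k)$, respectively. A concept consists of four slices, each occupying a quarter of the domain.

SLICE I: THE PSEUDORANDOM PART. This is a pseudorandom function with seed $s\in\{0,1\}^n$.

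SLICE II: THE HIDDEN STRINGS. This slice contains $L$ *groups* of $\ell$ *cells*. Each cell has measure $1/M$ in the whole domain. The concept is constant on each cell, and its values on the $j$th group form the string $x_j$. It equals $+1$ on the rest of the slice. The cells have total measure at most $1/n$.

SLICE III: THE PROGRAM. This slice has $B$ equal blocks, holding the bits of $\mathcal O(P_{x,s})$.

SLICE IV: THE EQUALIZER. This slice has $k'$ equal blocks, holding arbitrary signs.

The class $C_n$ contains the concepts obtained from all choices of $s$, of $x$, of the obfuscator's coins and of the signs in Slice IV.

We work with samples of *rate* $R$, meaning that their size is Poisson with mean $R$. Disjoint regions then receive independent numbers of examples. All our rates are $\Omega(k)$, so the size lies in $[R/2,2R]$ except with negligible probability. It therefore suffices to bound rates.

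**Fact 3.1** *Observe a Poisson number, with mean $\mu$, of copies of a uniform sign $\xi$ at noise rate $\frac12-\gamma$. Let $\beta$ be the conditional expectation of $\xi$ given the observations. Then $\mathbb E|\beta|\le2\gamma\mu$. If $4\gamma^2\mu\le1$ and $b\ge2$ is even, then also*
$$\mathbb E\beta^b\le c_b\cdot\max\{\gamma^b\mu,\ (\gamma^2\mu)^{b/2}\},$$
*where $c_b$ depends only on $b$.*

**Proof:** Let $\Delta$ be the sum of the copies. For $\gamma<\frac12$, Bayes' rule gives $\beta=\tanh(\Delta\cdot\mathrm{artanh}(2\gamma))$. Subadditivity of $\tanh$ gives $|\beta|\le2\gamma|\Delta|$, which also holds for $\gamma=\frac12$. The first claim follows.

Given $\xi$, the first cumulant of $\Delta$ has absolute value $2\gamma\mu\le\sqrt\mu$, and all the others have absolute value at most $\mu$. The moment $\mathbb E\Delta^b$ is a sum of products of cumulants, one for each partition of $b$ elements. Each product has absolute value at most $\mu^\nu$ for some $\nu\in[1,b/2]$. ■

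**Lemma 3.2** $\mathrm{ITSC}(n,\epsilon,\gamma)=\Theta(k/\gamma^2)$.

**Proof:** A concept is described by $n+L\ell+B+k'=O(k)$ bits. Minimizing disagreements learns a finite class from $O(\log|C_n|/(\epsilon\gamma^2))$ noisy examples [Lai88]. This gives the upper bound.

For the lower bound, fix the first three slices and choose Slice IV uniformly. Consider a sample of rate $ck/\gamma^2$. By Fact 3.1, each sign of Slice IV has $\mathbb E\beta^2=O(c)$. For a small enough constant $c$, the average of $|\beta|$ over the $k'$ signs is at most $1/20$, except with negligible probability.

The signs are independent given the sample. By Hoeffding's inequality, the hypothesis has correlation at most $1/10$ with this slice, except with negligible probability. Its total error is then at least $0.45/4>\epsilon$. ■

**Lemma 3.3** $\mathrm{CSC}(n,\epsilon,\gamma)=O(m(\gamma))$.

**Proof:** At rate $O(k/\gamma^2)$, majority votes recover all of Slice III except with negligible probability, since $k\ge nB$. At such a rate they also recover each sign of Slice IV with probability at least $1-\epsilon/100$. By Markov's inequality, the error on Slice IV is at most $\epsilon/2$ with probability at least $0.98$. Predicting $+1$ on Slice II costs at most $1/n$. It remains to obtain $s$.

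We choose a level $i$ and obtain *votes* for some of the cells, in such a way that each cell independently has a vote with probability at least $p_i/2$, and each vote has correlation at least $2\gamma_i$ with the cell's value.

*Case $\gamma\ge\gamma_t$.* Choose $i$ with $\gamma_i\le\gamma<2\gamma_i$, and use rate $p_iM\le2m(\gamma_i)\le8a\cdot m(\gamma)$. A cell receives an example with probability $1-e^{-p_i}\ge p_i/2$. Its vote is the first label received.

*Case $\gamma<\gamma_t$.* Choose $i=t$. The majority of $u$ noisy labels, for odd $u$, has correlation $\Omega(\min\{1,\gamma\sqrt u\})$ with the true value. Since $\gamma_t\le1/n$, some $u=O(\gamma_t^2/\gamma^2)$ gives correlation at least $2\gamma_t$. Use rate $2uM$, which is $O(m(\gamma))$ by the cutoff condition. A cell receives at least $u$ examples with probability at least $1/2$. Its vote is the majority of the first $u$ labels.

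By a Chernoff bound, every group has at least $w_i$ votes except with negligible probability. Form $y_j$ from the first $w_i$ votes in group $j$, with zeros elsewhere. By Hoeffding's inequality, $y_j$ fails to fit $x_j$ with probability at most $\exp(-\gamma_i^2w_i/2)$. Hence, except with negligible probability, the program outputs $s$ on $(y_1,\dots,y_L)$. ■

For the lower bound we must show that a small sample helps with none of the $t$ tests, including those intended for other noise rates.

**Lemma 3.4** *There is a constant $c>0$ with the following property. Choose $x_1,\dots,x_L$ uniformly, and let $V$ consist of the examples that fall in the cells in a sample of rate $c\cdot m(\gamma)$. Except with negligible probability over $V$, the strings $x_j$ have independent and evasive conditional distributions given $V$.*

**Proof:** Take $c\le1$. All cell values are independent given $V$. Each cell is observed a Poisson number of times, with mean
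$$\mu\le c\cdot m(\gamma)/m(\gamma_t).$$
Admissibility gives $\gamma^2\mu\le c\,\gamma_t\max\{\gamma,\gamma_t\}\le\frac14$, so Fact 3.1 applies. We claim that the conditional mean $\beta$ of a cell satisfies, for every $i$,
$$\mathbb E\,(|\beta|-\gamma_i/4)_+=O(c\,\gamma_ip_i),\tag{1}$$
where the implied constant depends only on $a$.

If $\gamma\ge\gamma_i$, then $\mathbb E|\beta|\le2\gamma\mu\le2c\gamma_ip_i$, because $\gamma\,m(\gamma)$ is non-increasing.

Now let $\gamma<\gamma_i$, and fix an even integer $b\ge2+\log_2a$. Smoothness gives $g(\delta)\le a(\gamma_i/\delta)^{\log_2a}g(\gamma_i)$ for $\delta\le\gamma_i$. Hence
$$\delta^b\,m(\delta)\le a\,\gamma_i^b\,m(\gamma_i)\qquad\text{for all }\delta\le\gamma_i.\tag{2}$$
We bound the maximum in Fact 3.1 in two cases.

- If $\gamma\ge\gamma_t$, then $\mu\le1$. The maximum equals $\gamma^b\mu$, which is at most $ac\gamma_i^bp_i$ by (2).
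- If $\gamma<\gamma_t$, then $\gamma^2\mu\le c\gamma_t^2$. The maximum is at most $c\gamma_t^b$, which is at most $ac\gamma_i^bp_i$ by (2) with $\delta=\gamma_t$.

Since $(z-\tau)_+\le z^b/\tau^{b-1}$ for $z\ge0$ and $\tau>0$, Eq. (1) follows.

Choose $c$ so that the left side of (1) is at most $\gamma_ip_i/32$. Consider a group, with conditional means $\beta_1,\dots,\beta_\ell$. The sum $\sum_h(|\beta_h|-\gamma_i/4)_+$ has independent terms in $[0,1]$, and its mean is at most $\gamma_iw_i/8$. It therefore exceeds $\gamma_iw_i/4$ with probability at most $\exp(-\gamma_iw_i/24)\le e^{-n}$. Suppose that this happens for no group and no $i$.

Let $y$ have $w_i$ nonzero entries. Then, for every $j$,
$$\mathbb E[\langle y,x_j\rangle\mid V]\le\frac{\gamma_iw_i}4+\frac{\gamma_iw_i}4=\frac{\gamma_iw_i}2 .$$
By Hoeffding's inequality, $\Pr[\langle y,x_j\rangle\ge\gamma_iw_i\mid V]\le\exp(-\gamma_i^2w_i/8)\le e^{-3n}$. A union bound over the $t$ levels proves evasiveness. ■

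**Lemma 3.5** $\mathrm{CSC}(n,\epsilon,\gamma)=\Omega(m(\gamma))$.

**Proof:** Suppose that a polynomial-size learner succeeds at rate $c\cdot m(\gamma)$ for infinitely many $n$. Choose all parts of the concept at random and run the learner. Test its hypothesis on $n$ fresh points of Slice I, and accept if it errs on at most $0.45n$ of them. A hypothesis with total error at most $1/10$ errs on at most $0.4$ of this slice. So the test accepts with probability at least $\frac9{10}-o(1)$.

This experiment can be performed efficiently given $V$, the program, and oracle access to Slice I. Condition on $s$ and on a value of $V$ that satisfies Lemma 3.4. By Lemma 2.1, replacing the program by $\mathcal O(P_\bot)$ changes the acceptance probability only negligibly.

Now $s$ is used only to evaluate the pseudorandom function, so we may replace Slice I by a truly random function. Except with negligible probability, the test points are distinct and absent from the sample. The test then accepts with probability $e^{-\Omega(n)}$, a contradiction. ■

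Lemmas 3.2, 3.3 and 3.5 prove Theorem 1.1.

## 4 Exchanging One Noise Rate for Another

This section involves no oracles. Fix an unknown $\varphi\in\{\pm1\}^N$, and let $\Omega=\{1,\dots,N\}\times\{\pm1\}$. Define
$$\pi_\rho(i,b)=\frac{1+\rho\,\varphi_i\,b}{2N}.$$
This is the distribution of an example of $\varphi$ at noise rate $(1-\rho)/2$. For a function $A$ on $\Omega^m$, let $\pi_\rho^m(A)$ be its expectation on $m$ independent examples. Our aim is to study such expectations using examples from $\pi_{\rho'}$ instead.

### 4.1 A Signed Simulation

**Lemma 4.1** *Let $0<\rho\le\frac34$ and $0<\rho'\le1$. From a Poisson number of examples of $\pi_{\rho'}$, with mean $3m\rho^2/\rho'^2$, one can construct, without knowing $\varphi$, a linear functional $\Lambda$ such that for every $A:\Omega^m\to\mathbb R$,*
$$\mathbb E\,\Lambda(A)=\pi_\rho^m(A)\qquad\text{and}\qquad\mathbb E\,\Lambda(A)^2\le\pi_\rho^m(A^2).$$

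**Proof:** First let $m=1$, and put $\mu=3\rho^2/\rho'^2$. Write $A(i,b)=A_0(i)+bA_1(i)$. Given the examples $(i_h,b_h)$, define
$$\Lambda(A)=\frac1N\sum_iA_0(i)+\frac{\rho}{\rho'\mu}\sum_hb_hA_1(i_h).$$
Its mean is $\frac1N\sum_i(A_0(i)+\rho\varphi_iA_1(i))=\pi_\rho(A)$. By the variance formula for a Poisson sum,
$$\mathrm{Var}\,\Lambda(A)=\frac{\rho^2}{\rho'^2\mu}\cdot\frac1N\sum_iA_1(i)^2\le(1-\rho^2)\cdot\frac1N\sum_iA_1(i)^2 .$$
The right side is the expected conditional variance of $A$ given $i$, under $\pi_\rho$. It is therefore at most the variance of $A$, which proves the case $m=1$.

View $\Lambda$ as a random vector in $\mathbb R^\Omega$. We have shown that $\mathbb E\Lambda=\pi_\rho$ and $\mathbb E\,\Lambda\Lambda^{\mathsf T}\preceq\mathrm{diag}(\pi_\rho)$. For general $m$, take the tensor product of $m$ independent copies. Both relations are preserved by tensor powers. ■

### 4.2 Detecting Rare Events

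Lemma 4.1 estimates a probability $\theta$ only to within about $\sqrt\theta$, so rare events must first be amplified. We use the following reverse hypercontractive inequality. It belongs to the theory of [MOS13], and we include a proof for completeness.

**Lemma 4.2** *Let $W$ be a Markov kernel on a finite set that sends the distribution $\pi'$ to $\pi$. Suppose that $W(y\mid y')\ge\lambda\pi(y)$ for all $y,y'$, where $0<\lambda<1$. For $A\ge0$, let $W^mA(Y')$ be the expectation of $A$ after $W$ is applied independently to each coordinate of $Y'$. Then*
$$\mathbb E_{Y'\sim\pi'^m}\ln W^mA(Y')\ \ge\ \frac1\lambda\ln\pi^m(A^\lambda).$$

**Proof:** By a limiting argument we may assume $A>0$. For $v>0$,
$$\ln((1-\lambda)v+\lambda)\ \ge\ \frac{v^\lambda-1}{\lambda}-\lambda(v-1).\tag{3}$$
Indeed, equality holds at $v=1$. With $z=(1-\lambda)v+\lambda$, the derivative of the left side minus the right side is $(1-\lambda)/z+\lambda-v^{\lambda-1}$. By the AM–GM inequality,

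- for $v\ge1$ we have $(1-\lambda)/z+\lambda\ge z^{\lambda-1}\ge v^{\lambda-1}$;
- for $v\le1$ we have $(1-\lambda)/z+\lambda\le1/z\le v^{\lambda-1}$.

This proves (3).

Let $m=1$, and normalize so that $\pi(A)=1$. Write $W=(1-\lambda)W_1+\lambda\pi$, where the kernel $W_1$ also sends $\pi'$ to $\pi$. Put $v=W_1A(y')$. Then $\mathbb Ev=1$, and $\mathbb Ev^\lambda\ge\pi(A^\lambda)$ by concavity. Averaging (3) gives
$$\mathbb E\ln WA\ge\frac{\pi(A^\lambda)-1}\lambda\ge\frac1\lambda\ln\pi(A^\lambda).$$

For $m>1$, put $F(y)=\big(\pi^{m-1}(A(y,\cdot)^\lambda)\big)^{1/\lambda}$. The map $(u_y)_y\mapsto\ln\sum_yW(y\mid y_1')e^{u_y}$ is increasing and convex. Jensen's inequality and induction therefore give
$$\mathbb E_{y_2',\dots,y_m'}\ln W^mA(Y')\ge\ln WF(y_1').$$
Now apply the case $m=1$ to $F$. ■

**Lemma 4.3** *Let $0<\rho\le\frac12$, $0<\rho'\le1$ and $0<\theta\le\frac12$. Let $\{A_z\}$ be a known finite family of functions $\Omega^m\to[0,1]$ with $\sum_zA_z\le q$ everywhere. From a Poisson number of examples of $\pi_{\rho'}$, with mean $O(m\rho^2\rho'^{-2}\log(1/\theta))$, one can produce a list of indices such that*

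1. *each $z$ with $\pi_\rho^m(A_z)\ge\theta$ is listed with probability at least $1-\theta$;*
2. *the expected length of the list is $q\cdot\mathrm{poly}(1/\theta)$.*

**Proof:** Let $\sigma=3\rho/2\le\frac34$. Let $W$ keep an example with probability $2/3$, and otherwise replace it by a uniform element of $\Omega$. This kernel does not depend on $\varphi$, and it sends $\pi_\sigma$ to $\pi_\rho$. It satisfies the hypothesis of Lemma 4.2 with $\lambda=1/5$, since $\pi_\rho$ is at most $3/2$ times the uniform distribution.

Let $A_z'$ be the indicator of the event $W^mA_z\ge\theta^{100}$. Then $\sum_zA'_z\le q\theta^{-100}$ everywhere. Construct $\Lambda$ by Lemma 4.1, with $\sigma$ in place of $\rho$, and list all $z$ with $\Lambda(A_z')\ge\frac12$. The expected length of this list is at most
$$4\sum_z\mathbb E\,\Lambda(A_z')^2\le4\sum_z\pi_\sigma^m(A_z')\le4q\theta^{-100}.$$

Suppose that $\pi_\rho^m(A_z)\ge\theta$. Since $A_z^\lambda\ge A_z$, Lemma 4.2 shows that the nonnegative variable $-\ln W^mA_z$ has mean at most $5\ln(1/\theta)$. By Markov's inequality, $\pi_\sigma^m(A_z')\ge0.95$.

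Thus $\Lambda(A_z')$ has mean at least $0.95$ and variance at most $0.05$. By Chebyshev's inequality, $z$ is omitted with probability at most $0.05/0.45^2<1/4$. Output the union of $\lceil\log_4(1/\theta)\rceil$ independent lists. ■

## 5 Proof of Theorem 1.4

Let $\mathcal B$ be the given predictor, and put $\rho=2\gamma$ and $\rho'=2\gamma'$. Let $q=\mathrm{poly}(n)$ bound both the number of calls made by $\mathcal B$ and the number needed to evaluate a concept. We may assume that $\mathcal B$ never repeats a call. The new predictor will not depend on $s$, which we fix for the analysis.

A POOL OF POINTS. Let $N$ be a large polynomial, and choose a *pool* of $N$ independent uniform points. We let both predictors receive examples at independent uniform indices in the pool.

For large enough $N$, the indices are distinct with probability $1-o(1)$. Hence $\mathcal B$ has error at most $\epsilon+o(1)$ in this experiment. The new predictor can simulate the experiment, and know the whole pool, by placing its actual examples at random indices and filling the other places with fresh points.

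Fix the pool and the test point. Let $T$ be the set of oracle positions read in evaluating the concept on these $N+1$ points, so that $|T|\le K=q(N+1)$. Condition on the transcript of these evaluations. This fixes $T$, the values of $H$ on $T$, the correct label of the test point, and the labels $\varphi\in\{\pm1\}^N$ of the pool. Outside $T$ the oracle remains uniform. Put $\theta=1/(nrK)$.

THE NEW PREDICTOR. It builds sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r$ of oracle positions and queries $H$ on them. These sets define a *simulated run* of $\mathcal B$ on any $Y\in\Omega^m$. A call made in round $j$ is answered by $H$ if it lies in $S_j$, and by a fresh coin otherwise.

Suppose that $S_1,\dots,S_{j-1}$ have been built. Let $A_z(Y)$ be the probability that the simulated run on $Y$ calls position $z$ in round $j$. The new predictor can compute these functions without further oracle calls, and $\sum_zA_z\le q$. It applies Lemma 4.3 with fresh examples and obtains $S_j$ by adding the resulting list to $S_{j-1}$.

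Finally, let $A(Y)$ be the probability that the simulated run outputs $+1$. The predictor averages $\lceil\log_2 n\rceil$ fresh estimates of $\pi_\rho^m(A)$ from Lemma 4.1. It clips the average to $[0,1]$ and outputs $+1$ with that probability.

The number of examples is Poisson with mean $O(r\log n\cdot m\gamma^2/\gamma'^2)$, and the expected number of calls is polynomial. We stop if the number of examples exceeds twice its mean plus $\log_2n$, or if the number of calls exceeds $n$ times the bound on its expectation. This adds $o(1)$ to the error.

CORRECTNESS. Each final estimate is unbiased and has variance at most $1/4$. So the new predictor's error is within $o(1)$ of the error of a simulated run on an independent $Y\sim\pi_\rho^m$.

Say that this run *misses* if, in some round $j$, it calls a position of $T\setminus S_j$. Condition on the new predictor's state before it builds $S_j$. A given $z\in T$ causes a miss in round $j$ with probability
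$$\pi_\rho^m(A_z)\cdot\Pr[z\notin S_j].$$
By Lemma 4.3, one of the two factors is at most $\theta$. The total probability of a miss is thus at most $rK\theta=1/n$.

Define the *corrected run* like the simulated one, except that calls in $T$ are always answered by $H$. The two runs agree unless there is a miss. We claim that the corrected run is distributed as a real run of $\mathcal B$.

To see this, interleave the two processes: build and query $S_1$, perform round 1, build and query $S_2$, and so on. Define an oracle $\widetilde H$ that equals $H$ on $T$. At any other position, its value is the answer given at the first moment that either process touches the position. Untouched positions receive fresh coins.

Each value outside $T$ is a fresh uniform bit when it is defined. Hence $\widetilde H$ is uniform outside $T$, independently of $Y$ and of the coins of $\mathcal B$. Every answer in the corrected run agrees with $\widetilde H$, because the sets $S_j$ increase and the run repeats no call. This proves the claim.

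Averaging over the pool, the test point and the transcript, the corrected run has error at most $\epsilon+o(1)$. The same therefore holds for the new predictor. ■

## 6 Proofs of Theorems 1.3 and 1.5

**Proof of Theorem 1.3.** Suppose that a learner uses $m$ examples at noise rate $\frac12-\gamma'$, and that we have examples at noise rate $\frac12-\gamma$. Answer each of its requests as follows. With probability $\gamma'/\gamma$, pass on one of our examples. Otherwise, supply a uniform point with a uniform label.

The resulting examples are independent, their points are uniform, and their noise rate is $\frac12-\gamma'$. The number $X$ of real examples used is binomial with mean $\mu=m\gamma'/\gamma$. Since $\mathbb E\,2^X\le e^\mu$, we have $\Pr[X>2\mu+\log_2n]\le1/n$. ■

**Proof of Theorem 1.5.** Let $\mathcal A$ be a polynomial-time distribution-free learner that uses $m$ examples at noise rate $\frac12-\gamma$. For large $n$, it fails with probability at most $1/8$. Put $u=\lfloor128\gamma^2m\rfloor$, and draw noise-free examples $x_1,\dots,x_u$ of the target $f$.

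To predict the label of a point $x_0$, generate $m$ examples for $\mathcal A$ as follows. For each of them, choose $i\in\{0,\dots,u\}$ uniformly and use the point $x_i$. If $i\ge1$, use the label $f(x_i)$, flipped with probability $\frac12-\gamma$. If $i=0$, use a uniform label. Run $\mathcal A$ and evaluate its hypothesis at $x_0$.

Compare this with the *ideal* experiment, in which the labels for $i=0$ are also noisy copies of $f(x_0)$. The relative entropy of one ideal example with respect to one generated example is at most $4\gamma^2/(u+1)$. By Pinsker's inequality, the statistical distance between the two experiments is at most
$$\sqrt{2\gamma^2m/(u+1)}\le1/8 .$$

In the ideal experiment, $\mathcal A$ is learning $f$ under the uniform distribution on the multiset $\{x_0,\dots,x_u\}$. Let $e_i$ be the probability that $\mathcal A$ succeeds and yet errs at $x_i$. The average of the $e_i$ is at most $\epsilon$, so at most an $8\epsilon$ fraction of them exceed $1/8$. When $x_0$ is a fresh random point, the $u+1$ points are exchangeable, and hence $\Pr[e_0>1/8]\le8\epsilon$.

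Whenever $e_0\le1/8$, our prediction is wrong with probability at most $\frac18+\frac18+\frac18=\frac38$. A majority vote over $O(\log(1/\epsilon))$ repetitions, all using the same $u$ examples, reduces this probability to $\epsilon$.

Choose the coins of this procedure once, and output the resulting circuit as the hypothesis. Its expected error is at most $9\epsilon$. By Markov's inequality, its error is at most $90\epsilon$ with probability at least $9/10$. ■
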